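\documentclass{article}
\usepackage[a4paper, total={5.5in, 8in}]{geometry}
\usepackage{amsfonts, amsmath, amsthm, dsfont}
\usepackage{titlesec}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathds{1}}
\newcommand{\Var}{\mathbb{V}\textnormal{ar}}
\newcommand{\Hess}{\textnormal{Hess}}
\newcommand{\nRMSE}{\textnormal{nRMSE}}
\newcommand{\rhosig}{\rho_{\sigma}^{*}}
\newcommand{\rhoopt}{\rho^{*}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rk}[thm]{Remark}
\newtheorem{defn}[thm]{Definition}

\titleformat{\subsection}[runin]{\normalfont\bfseries}{\thesubsection}{0.5em}{}[.]

\title{A short proof of the error bound for importance sampling with the smoothed optimal density in rare event estimation}
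\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note concerns rare event estimation by importance sampling, when the indicator function in the zero-variance density is replaced by a logistic function. Beh, Morio, Simatos and Weissmann bounded the normalized root mean square error of this estimator by comparing a sample of the smoothed density with a sample of the zero-variance density. We give a proof in a few lines which needs no such comparison: the smoothed indicator lies between two step functions, so the weight is bounded by a constant close to its mean. The argument also gives a stronger statement. The moment assumption and one of the three error terms disappear, and what remains of the bound is multiplied by $\sqrt p/6$, where $p$ is the probability to be estimated. The resulting constant is optimal.
\end{abstract}

\tableofcontents
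\titleformat{\section}[runin]{\normalfont\bfseries}{\thesection}{0.5em}{}[.]

\section{Introduction}
Let $Z$ be a random vector of $\R^d$, defined on a probability space $(\Omega,\mathcal F,\P)$, with the standard normal distribution $\rho$. A measurable function $g:\R^d\to\R$, the limit state function~(LSF), determines the failure set $A=\{x\in\R^d: g(x)\le 0\}$. The quantity to be estimated is $p=\P(Z\in A)$, which is assumed positive and is typically very small. Throughout, a distribution and its Lebesgue density share one symbol.

\subsection{Importance sampling and its normalized error}
Given a density $\rho'$ which is positive on $A$, and independent and identically distributed~(i.i.d.) samples $X_1,\ldots,X_N$ from $\rho'$, the importance sampling~(IS) estimator of $p$ and its normalized root mean square error~(nRMSE) are
\[
\hat p_{\rho'}=\frac1N\sum_{i=1}^N\frac{\one_A(X_i)\rho(X_i)}{\rho'(X_i)}
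\quad\text{and}\quad
\nRMSE(\hat p_{\rho'})=\frac1p\,\E\left[(\hat p_{\rho'}-p)^2\right]^{1/2}.
\]
We call $W=\one_A(X_1)\rho(X_1)/\rho'(X_1)$ the weight. Its mean is $\int_A\rho=p$, so that by independence
\begin{equation}\label{eq:nrmse}
\nRMSE(\hat p_{\rho'})^2=\frac{\Var[W]}{Np^2}.
\end{equation}
This equals $(1-p)/(Np)$ for crude Monte Carlo, that is, for $\rho'=\rho$. It vanishes for the optimal density $\rhoopt=\one_A\rho/p$.

\subsection{Smoothed optimal density}
A gradient-based sampler cannot be applied to $\rhoopt$, which jumps at the boundary of $A$. The following substitute is the one studied by Beh, Morio, Simatos and Weissmann~\cite{BMSW25}.

\begin{defn}[{\cite[Section 1.3]{BMSW25}}]
For $\sigma>0$ and $\mu>0$, the smoothed indicator function, its mean and the smoothed optimal density are
\[
F_\sigma(x)=\frac{1}{1+e^{(g(x)-\mu)/\sigma}},\qquad
p_\sigma=\E[F_\sigma(Z)],\qquad
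\rhosig=\frac{F_\sigma\rho}{p_\sigma}.
\]
\end{defn}

In~\cite{BMSW25}, the shift $\mu$ is a function of $\sigma$ such that
\begin{equation}\label{eq:regime}
\mu\to0\quad\text{and}\quad \sigma^{-1}e^{-\mu/\sigma}\to0\qquad\text{as }\sigma\to0.
\end{equation}
Our bounds hold for every pair $(\sigma,\mu)$. They involve the two numbers
\[
a=e^{-\mu/\sigma}\qquad\text{and}\qquad b=\P(0<g(Z)<2\mu).
\]

\subsection{Literature overview on the smoothing error}\label{subs:literature}
Smoothed indicators are used in improved cross-entropy methods~\cite{PGS19,UPMS21}, and in~\cite{BMSW25} they provide the target of an interacting Langevin dynamics. The main theorem of the latter work~\cite[Theorem 3.1]{BMSW25} reads as follows. Let $N\ge1$, $\sigma>0$ and $X_1,\ldots,X_N$ be i.i.d.\ from $\rhosig$, with $\E[g(X_1)^2]<+\infty$. Then every random variable $Y\sim\rhoopt$, whatever its joint distribution with $X_1$, satisfies
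\begin{equation}\label{eq:original}
\nRMSE(\hat p_{\rhosig})\le\frac{6}{\sqrt N\,p}
\left(a+b+\frac{a^2}{\sigma^2}\,\E\left[\lvert g(X_1)-g(Y)\rvert^2\one_A(X_1)\right]\right)^{1/2}.
\end{equation}
The proof in~\cite[Section 6.1]{BMSW25}, which is the only one we know of, inserts $p_\sigma/F_\sigma(Y)$ between $W$ and $p$ and applies Minkowski's inequality. The first resulting term is split according to whether $X_1\in A$, and its two parts are treated by a Lipschitz estimate for the exponential and by a change of measure. The second term requires a bound on $\lvert p_\sigma-p\rvert$. The pieces are then gathered under one square root.

Related estimates exist for other smoothings. Cheng and Doostan~\cite[Section 2.6]{CD25} work with a density built from a low-fidelity LSF, and control the variance by bounding separately the normalizing constant and an integral over the failure set. For a smoothing by the normal distribution function, Beh and Morio~\cite[Lemma 4.5]{BM26} observe that the optimal density is at most $2p_\sigma/p$ times the smoothed one, and use this to transfer Kullback--Leibler bounds. Chakraborty et al.~\cite[Theorem 2.3]{Cha26} prove that a smoothed Bayesian posterior converges to $\rhoopt$ in total variation.

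The tool we use is classical: if $0\le W\le C$, then $\E[W^2]\le C\,\E[W]$. This is a form of the Bhatia--Davis inequality~\cite{BD00}. Variance bounds of this kind are familiar in IS, for instance for defensive mixtures~\cite{Hes95} and for unions of rare events~\cite{OMC19}.

\subsection{Contribution and organization of the note}
We derive~\eqref{eq:original}, in a stronger form, from one observation: under $\rhosig$, the weight has mean $p$ and never exceeds $p+a+b$. Two ingredients of this observation are already in~\cite{BMSW25}, namely the cut at the level $g=2\mu$, and the inequality $(1+a)F_\sigma\ge1$ on $A$, which appears there in the proof of an integrability lemma. Our contribution is to combine them into a pointwise bound on the weight. The variable $Y$, the decomposition and all the subsequent estimates described above then become unnecessary.

Section~\ref{sec:results} states the bound (Theorem~\ref{thm:main}) and deduces~\eqref{eq:original} from it (Corollary~\ref{cor:original}). It continues with two complements, on which the theorem does not depend. Proposition~\ref{prop:sharp} shows that the bound is sharp, and Proposition~\ref{prop:hessian} shortens and improves the Hessian estimate which accompanies~\eqref{eq:original} in~\cite{BMSW25}. Section~\ref{sec:conclusion} concludes, and Section~\ref{sec:proofs} contains the proofs, none of which relies on a cited result.

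\section{Error bounds with respect to the smoothing parameter}\label{sec:results}
In this section, $\hat p_{\rhosig}$ is built from $N$ i.i.d.\ samples of $\rhosig$, and $W$ denotes its weight.

\subsection{Upper bound on the importance sampling error}
The main result requires nothing of $g$ beyond measurability and $p>0$.

\begin{thm}\label{thm:main}
For all $N\ge1$, $\sigma>0$ and $\mu>0$, we have $0\le W\le p+a+b$ and
\[
\nRMSE(\hat p_{\rhosig})\le\left(\frac{a+b}{Np}\right)^{1/2}
=\left(\frac{e^{-\mu/\sigma}+\P(0<g(Z)<2\mu)}{Np}\right)^{1/2}.
\]
\end{thm}

Since $p\le1$, this is at most $(a+b+c)^{1/2}/(\sqrt N\,p)$ for every $c\in[0,+\infty]$. Taking for $c$ the third term in~\eqref{eq:original} gives the original statement.

\begin{corollary}[{\cite[Theorem 3.1]{BMSW25}}]\label{cor:original}
Inequality~\eqref{eq:original} holds for every $Y\sim\rhoopt$. It remains true with $1$ in place of $6$, and without the assumption $\E[g(X_1)^2]<+\infty$.
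\end{corollary}

\begin{rk}
We add two comments on the comparison with~\eqref{eq:original}.
\begin{enumerate}
\item For Lipschitz $g$, the variant~\cite[Corollary 3.4]{BMSW25} replaces the third term by a multiple of the squared $2$-Wasserstein distance between $\rhosig$ and $\rhoopt$. This is just another choice of $c$. Likewise, \cite[Lemma 3.3]{BMSW25}, which serves to control the third term, is no longer needed: under~\eqref{eq:regime}, both $a$ and $b$ tend to $0$, hence so does the nRMSE, for every $g$.
\item The bound of Theorem~\ref{thm:main} is below the error of crude Monte Carlo as soon as $a+b<1-p$. The bound~\eqref{eq:original} can be so only if $a+b<p(1-p)/36$.
\end{enumerate}
\end{rk}

\subsection{Sharpness of the upper bound}
The next proposition gives a lower bound for the worst LSF, and another one which holds for every LSF.

\begin{prop}\label{prop:sharp}
Let $N\ge1$, $\sigma>0$ and $\mu>0$.
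\begin{enumerate}
\item Fix $p>0$ and $b\ge0$ with $p+b<1$. Taking the supremum over all measurable $g$ with these values of $p$ and $b$, we have
\[
\sup_g\ \nRMSE(\hat p_{\rhosig})^2\ge(1-p-b)\,\frac{a+b}{Np}.
\]
\item For every measurable $g$ with $p>0$,
\[
\nRMSE(\hat p_{\rhosig})^2\ge\frac{\P(0<g(Z)\le\mu)}{2Np}.
\]
\end{enumerate}
\end{prop}

Letting $p+b\to0$ in the first part shows that the bound of Theorem~\ref{thm:main} cannot be multiplied by any constant smaller than $1$. To interpret the second part, suppose that $g(Z)$ has a density $\rho_g$ which is continuous and positive at $0$. Condition~\eqref{eq:regime} gives $a=o(\sigma)$ and $\sigma=o(\mu)$, so that $a+b\sim2\rho_g(0)\mu$. Therefore, as $\sigma\to0$,
\[
\left(\frac12+o(1)\right)\frac{\rho_g(0)\mu}{Np}
\le\nRMSE(\hat p_{\rhosig})^2\le
\bigl(2+o(1)\bigr)\frac{\rho_g(0)\mu}{Np}.
\]

\subsection{Influence of smoothing on the potential}
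A small $\sigma$ makes $\rhosig$ harder to sample. In~\cite{BMSW25}, this is measured through the Hessian of the potential $V_\sigma(x)=-\log F_\sigma(x)+\lVert x\rVert^2/2$, for which $\rhosig\propto e^{-V_\sigma}$. Below, $\lambda_{\min}$ is the smallest eigenvalue, and symmetric matrices are compared as quadratic forms.

\begin{prop}\label{prop:hessian}
Let $g\in C^2(\R^d,\R)$ be $K$-Lipschitz with a $G$-Lipschitz gradient, and suppose that $g\le r$, where $r=+\infty$ is allowed. Set
\[
H_\sigma^g=\inf_{x\in\R^d}(1-F_\sigma(x))\,\lambda_{\min}(\Hess(g)(x)).
\]
Then $\lvert H^g_\sigma\rvert\le G$ and, on the whole of $\R^d$,
\[
\left(1+\frac{H_\sigma^g}{\sigma}\right)I\le\Hess(V_\sigma)\le
\left(1+\frac G\sigma+\frac{K^2}{\sigma^2}\min\left\{\frac14,e^{(r-\mu)/\sigma}\right\}\right)I.
\]
In particular, $V_\sigma$ is strongly convex when $\sigma>\max\{-H_\sigma^g,0\}$.
\end{prop}

This contains~\cite[Proposition 3.5]{BMSW25}, where $g$ is bounded by a finite $r$ and the upper constant is $1+2G/\sigma+K^2\sigma^{-2}e^{(r-\mu)/\sigma}$. The lower bound and its proof are those of~\cite{BMSW25}. The upper bound is the usual curvature estimate for the logistic loss, and it grows polynomially rather than exponentially in $1/\sigma$.

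\section{Concluding remarks}\label{sec:conclusion}
The IS error caused by logistic smoothing is controlled by the largest value of the weight, and this control is sharp in the worst case when $p+b$ is small. Like~\eqref{eq:original}, Theorem~\ref{thm:main} concerns the idealized estimator, in which the samples are drawn exactly from $\rhosig$ and $p_\sigma$ is known. It does not cover the additional error made when $\rhosig$ is replaced by a density fitted to Langevin particles.

\section{Proofs}\label{sec:proofs}
The three proofs below can be read independently.

\subsection{Proof of Theorem~\ref{thm:main}}
The number $F_\sigma(x)\in(0,1)$ is a decreasing function of $g(x)$. It equals $1/(1+a)$ when $g(x)=0$, and $a/(1+a)$ when $g(x)=2\mu$. Hence, on $\R^d$,
\[
\one_A\le(1+a)F_\sigma\le a+\one_{\{g<2\mu\}}.
\]
Applying the left inequality at $X_1$, and integrating the right one against $\rho$, we get
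\[
0\le W=\frac{\one_A(X_1)}{F_\sigma(X_1)}\,p_\sigma\le(1+a)\,p_\sigma\le a+\P(g(Z)<2\mu)=p+a+b.
\]
Since $\E[W]=p$, it follows that
\[
\Var[W]=\E[W^2]-p^2\le(p+a+b)\,p-p^2=(a+b)\,p.
\]
By~\eqref{eq:nrmse}, dividing by $Np^2$ gives the result. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}
For the first part, partition $\R^d$ into three Borel sets of $\rho$-measures $p$, $b$ and $1-p-b$, and let $g$ take on them the respective values $0$, $t$ and $2\mu$, where $0<t<2\mu$. Then $W=(1+a)p_\sigma\one_A(X_1)$, so that $\E[W^2]=(1+a)p_\sigma\,p$. As $t\to0$, we have $(1+a)p_\sigma\to p+b+a(1-p-b)$, and thus
\[
\Var[W]\to p\,\bigl(b+a(1-p-b)\bigr)\ge p\,(1-p-b)(a+b).
\]

For the second part, note that $W=W\one_A(X_1)$. The Cauchy--Schwarz inequality then gives $p^2\le\E[W^2]\,\P(X_1\in A)$, whence
\[
\Var[W]\ge p^2\,\frac{\P(X_1\notin A)}{\P(X_1\in A)}
=p^2\,\frac{\E[F_\sigma(Z)\one_{A^c}(Z)]}{\E[F_\sigma(Z)\one_A(Z)]}
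\ge\frac p2\,\P(0<g(Z)\le\mu).
\]
The last step uses $F_\sigma\le1$ in the denominator, and $F_\sigma\ge1/2$ on $\{g\le\mu\}$ in the numerator. Both claims now follow from~\eqref{eq:nrmse}. \qed

\subsection{Proof of Proposition~\ref{prop:hessian}}
Differentiating $-\log F_\sigma=\log(1+e^{(g-\mu)/\sigma})$ twice, we find
\[
\Hess(V_\sigma)=I+\frac{1-F_\sigma}{\sigma}\,\Hess(g)+\frac{F_\sigma(1-F_\sigma)}{\sigma^2}\,\nabla g\,\nabla g^\top .
\]
The eigenvalues of $\Hess(g)$ lie in $[-G,G]$ and $0<F_\sigma<1$. Thus $\lvert H_\sigma^g\rvert\le G$, and the second term lies between $(H^g_\sigma/\sigma)I$ and $(G/\sigma)I$. For the third term, we have $0\le\nabla g\,\nabla g^\top\le K^2I$, while the positive factor $F_\sigma(1-F_\sigma)=F_\sigma^2\,e^{(g-\mu)/\sigma}$ is at most $1/4$ and at most $e^{(r-\mu)/\sigma}$. Adding these bounds proves the claim. \qed

\end{document}
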